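# Counting by the Last Active Label: A Short Proof of the Inference Bound for HEX Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the main theorem of Deng et al. on Hierarchy and Exclusion (HEX) graphs. It states that their exact inference algorithm takes $O(\min\{n2^w, n^2 2^{\Omega}\})$ operations for $n$ labels, junction tree width $w$ and maximum overlap $\Omega$. We order the labels from general to specific and observe that the last active label of a state determines the values of all its neighbours. This gives their bound on the number of states, with the same constant, and needs no induction or structure theory. The theorem then follows by counting table operations.

**Keywords:** Label Relations, Exact Inference, Junction Trees

## 1 Introduction

The labels of an object constrain one another: every husky is a dog, and no dog is a cat. Deng et al. [3] record such constraints in a HEX graph and classify with a distribution over the assignments that obey them. Their analysis culminates in a bound on the cost of computing marginals exactly [3, Theorem 4].

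Half of that bound, the dependence on the width, is familiar from junction trees. The other half rests on a fact about HEX graphs: if each label is unrelated to only a few others, there are few legal assignments [3, Theorem 3].

A direct count meets one obstacle. An active label forces its parents on and the labels it excludes off, but it leaves its children free, and there may be many of them. We remove the obstacle by choosing the label well. *List parents before children and take the last active label.* Its children come later, so they are off. Only its non-neighbours remain free.

Our contribution is this one-step count. We use it to prove both theorems at full strength, for the original algorithm. No result of [3], or of any other paper, is assumed.

## 2 Related Work

The main text of [3] reaches the two bounds after characterizing consistent graphs, characterizing redundant edges, and stating that the sparse and dense forms are unique. It enumerates states by a two-branch recursion on a pivot. Its proofs are in a supplement [4]. We have not had access to those proofs and make no line-by-line comparison with them. Later work introduced soft relations [5] and showed that inference is intractable for unrestricted HEX graphs [9].

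The shortest other route to the state bound that we know combines two results from combinatorics. A consistent, maximally dense HEX graph can be viewed as an event structure [10], or a poset with inconsistent pairs [1]. Its states are then in bijection with the consistent antichains ([1]; [11, Lemma 2.6]), which are the cliques of the graph of overlapping pairs. An induction shows that a $k$-degenerate graph on $n\ge k$ vertices has at most $(n-k+1)2^k$ cliques [13, Proposition 2]. Even in its leanest form, this route must encode states as cliques, show that the encoding is injective, and count the cliques. We count the states themselves, so the auxiliary graph, the encoding and the clique bound all disappear.

Grouping sets by an extreme element is an old device. Our count is closest in form to that of Eppstein, Löffler and Strash [6, Section 4], who group maximal cliques by their first vertex in a degeneracy order. The point here is that a topological order lets this device handle hierarchy and exclusion at once.

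The algorithmic ingredients are standard. They are junction tree propagation [8] in the division-free form of Shafer and Shenoy [12], omission of zero entries [7], the folklore use of prefix and suffix products, and enumeration in the spirit of reverse search [2].

## 3 Approach

### 3.1 Hierarchy and Exclusion (HEX) Graphs

We first recall the setting of [3]. Complete proofs follow the references.

**Definition 1.** *A HEX graph $G=(V,E_h,E_e)$ has a set $V$ of $n\ge1$ labels, an acyclic set $E_h$ of directed hierarchy edges, and a set $E_e$ of undirected exclusion edges between distinct labels.*

If $(u,v)\in E_h$, then $u$ is a *parent* of $v$ and $v$ is a *child* of $u$. A *non-neighbour* of $v$ is a label other than $v$ that shares no edge with it. We write $G[c]$ for the subgraph induced by $c\subseteq V$, and $y_c$ for the restriction of an assignment $y$ to $c$.

**Definition 2.** *An assignment $y\in\{0,1\}^V$ is legal, or a state, if $y_u\ge y_v$ for all $(u,v)\in E_h$ and $y_uy_v=0$ for all $\{u,v\}\in E_e$. The set of states is $S_G$. The graph is consistent if every label takes both values in $S_G$.*

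We call a label *active* when its value is 1.

### 3.2 Classification Model

Scores $f\in\mathbb R^V$ define the distribution

$$\Pr(y)=\frac{\tilde P(y)}{Z},\qquad \tilde P(y)=[y\in S_G]\prod_{v\in V}e^{f_vy_v},\qquad Z=\sum_y\tilde P(y).\tag{1}$$

The all-zero assignment is legal, so $Z>0$. The task is to compute $Z$ and every marginal $\Pr(y_v=1)$.

### 3.3 Efficient Inference

**Equivalence** Let $G$ be consistent. Deleting edges for as long as the set of states is unchanged gives a *minimally sparse* HEX graph $G^*$. Adding edges in the same way gives a *maximally dense* HEX graph $\bar G$. All we need about them holds by construction:

$$G^*\subseteq\bar G,\qquad S_{G^*}=S_G=S_{\bar G}.\tag{2}$$

**Definition 3.** *The maximum overlap $\Omega_G$ is the largest number of non-neighbours of a label in $\bar G$.*

As in the examples of [3], a label does not overlap itself. The opposite convention would only weaken the bounds below.

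**Size of State Space** To describe a nonzero state, it suffices to name its last active label and give the values of that label's non-neighbours. This works in any HEX graph, whether or not it is consistent or dense, so it applies to induced subgraphs with nothing further to check.

**Theorem 1.** *Let $H$ be a HEX graph on $n$ labels, each with at most $k$ non-neighbours, where $k\le n$ is an integer. Then for every set $c$ of labels,*

$$|S_{H[c]}|\le(n-k+1)2^k.$$

Taking $H=\bar G$, $c=V$ and $k=\Omega_G$ gives Theorem 3 of [3].

**Listing State Space** The same order also lists the states. Start with the all-zero assignment and visit the labels in order, parents first. At label $v$, go through the current list and append a copy of each entry with $v$ switched on, whenever that copy is legal. Switching off the last active label of a state leaves a state, so every state appears exactly once.

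**Full Inference Algorithm** A *junction tree* $T$ for $G^*$ is a tree whose nodes, called cliques, are subsets of $V$, none contained in another, such that:

1. every label and every edge of $G^*$ lies within some clique;
2. the cliques containing any given label form a connected subtree.

Adjacent cliques may be disjoint, so $G^*$ need not be connected. The width is $w=\max_c|c|-1$.

The algorithm of Deng et al. [3, Algorithm 2] has an offline part and an online part. Offline (Lines 1–4), it builds $G^*$, $\bar G$, $T$ and the lists $S_c:=S_{\bar G[c]}$. Online (Line 5), it runs two passes of sum-product on these lists, as follows.

Give each label a *home* clique that contains it. For $x\in S_c$, let $\psi_c(x)$ be the product of $e^{f_vx_v}$ over the labels $v$ with home $c$. Write $b\sim c$ for adjacency in $T$. The messages and beliefs are

$$m_{c\to d}(z)=\sum_{x\in S_c:\;x_{c\cap d}=z}\psi_c(x)\prod_{b\sim c,\;b\ne d}m_{b\to c}(x_{b\cap c})\qquad(d\sim c,\ z\in S_{c\cap d}),\tag{3}$$

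$$\beta_c(x)=\psi_c(x)\prod_{b\sim c}m_{b\to c}(x_{b\cap c})\qquad(x\in S_c).\tag{4}$$

These are well defined because a restriction of a legal assignment is legal. Messages are sent first towards a root and then away from it. The algorithm obtains $Z$ by summing any one belief table. It obtains $Z\Pr(y_v=1)$ by summing the beliefs with $x_v=1$ at the home of $v$.

As in [3, Sections 4.1 and 4.4], we count arithmetic operations. Table indices do not depend on the scores and are prepared offline. Each label and each tree edge accounts for a constant number of sweeps through a table, which leads to the main theorem.

**Theorem 2** (Theorem 4 of [3]). *For a consistent HEX graph $G$ on $n$ labels and any junction tree of width $w$ for $G^*$, Line 5 computes $Z$ and all marginals exactly in*

$$O\big(\min\{n2^w,\ n^2 2^{\Omega_G}\}\big)$$

*operations.*

## 4 Example

Take the labels dog, cat, husky and puppy, in that order. Let dog be a parent of husky and of puppy, and let cat exclude the other three. The only non-adjacent pair is husky and puppy. The six states are grouped as follows.

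| Last active label | Free labels | Active sets |
|---|---|---|
| none | none | ∅ |
| dog | none | {dog} |
| cat | none | {cat} |
| husky | none | {dog, husky} |
| puppy | husky | {dog, puppy}, {dog, husky, puppy} |

Dog has no non-neighbours. It is active in four states, but it is the *last* active label in only one.

## 5 Discussions and Conclusions

The overlap bound follows from the acyclicity of the hierarchy and the meaning of a single edge. Consistency serves only to define $\Omega_G$. The proof applies to any HEX graphs $G^*$ and $\bar G$ satisfying (2), with the overlap measured in $\bar G$.

We have aimed at the bounds of [3] rather than at optimal ones. The longer route of Section 2, combined with [13, Theorem 3], gives $|S_G|\le1+n(2^{\Omega_G+1}-1)/(\Omega_G+1)$. This is sharper when $\Omega_G\ge1$ and $n$ is large relative to $\Omega_G$.

## References

1. Ardila, F., Owen, M., Sullivant, S.: Geodesics in CAT(0) cubical complexes. Advances in Applied Mathematics 48 (2012). arXiv:1101.2428
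2. Avis, D., Fukuda, K.: Reverse search for enumeration. Discrete Applied Mathematics 65 (1996)
3. Deng, J., Ding, N., Jia, Y., Frome, A., Murphy, K., Bengio, S., Li, Y., Neven, H., Adam, H.: Large-scale object classification using label relation graphs. In: ECCV (2014)
4. Deng, J., et al.: Supplemental material to [3]. www.cs.princeton.edu/~jiadeng/paper/deng2014large_supp.pdf
5. Ding, N., Deng, J., Murphy, K., Neven, H.: Probabilistic label relation graphs with Ising models. In: ICCV (2015). arXiv:1503.01428
6. Eppstein, D., Löffler, M., Strash, D.: Listing all maximal cliques in sparse graphs in near-optimal time. arXiv:1006.5440 (2010)
7. Jensen, F., Andersen, S.K.: Approximations in Bayesian belief universes for knowledge-based systems. In: UAI (1990)
8. Lauritzen, S.L., Spiegelhalter, D.J.: Local computations with probabilities on graphical structures and their application to expert systems. Journal of the Royal Statistical Society B 50 (1988)
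9. Ledaguenel, A., Hudelot, C., Khouadjia, M.: A complexity map of probabilistic reasoning for neurosymbolic classification techniques. arXiv:2404.08404 (2024)
10. Nielsen, M., Plotkin, G., Winskel, G.: Petri nets, event structures and domains, part I. Theoretical Computer Science 13 (1981)
11. Rowlands, R.: Relating CAT(0) cubical complexes and flag simplicial complexes. arXiv:2004.12517 (2020)
12. Shafer, G., Shenoy, P.P.: Probability propagation. Annals of Mathematics and Artificial Intelligence 2 (1990)
13. Wood, D.R.: On the maximum number of cliques in a graph. Graphs and Combinatorics 23 (2007). arXiv:math/0602191

## Supplemental Material: Proofs

Sections A.1 and A.2 are the whole proof of the complexity bound. Section A.3 supplies the standard check that the algorithm is exact.

### A.1 Size of State Space

*Proof of Theorem 1.* Order the labels of $c$ so that parents precede children. At most $2^k$ states have no active label beyond position $k$.

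In any other state, the last active label $v$ is one of at most $n-k$ labels. Given $v$, the label itself and its parents are 1, and the labels it excludes are 0. Its children are 0 because they come later. Only its non-neighbours are undetermined, so at most $2^k$ states have last active label $v$.

The total is at most $2^k+(n-k)2^k$. ∎

### A.2 Cost of Inference

*Proof of the bound in Theorem 2.* Every table is indexed by the states of an induced subgraph of $\bar G$ with at most $w+1$ labels. By Theorem 1, its size is at most

$$M=\min\{2^{w+1},\ (n-\Omega_G+1)2^{\Omega_G}\}.$$

The tree has at most $n$ cliques. Indeed, root it. By property 2, each label has a unique highest clique. Each clique is highest for some label: take any label of the root, and for any other clique take a label absent from the clique just above it.

Forming the tables $\psi_c$ and reading off $Z$ and the marginals take $O(M)$ operations per label.

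Now consider a clique $c$ of degree $\delta$ and a state $x\in S_c$. In the inward pass, $x$ contributes one product to (3), unless $c$ is the root. In the outward pass, (3) and (4) require the product of the $\delta$ incoming values and the products that omit one of them. Each of the latter is a prefix product times a suffix product. All these contributions can therefore be formed and accumulated in $O(\delta+1)$ operations.

The numbers $\delta+1$ sum to less than $3n$ over the tree. The total cost is thus $O(nM)$, and $nM\le2\min\{n2^w,\ n^22^{\Omega_G}\}$. ∎

### A.3 Exactness

*Proof of exactness in Theorem 2.* Extend each $\psi_c$ by zero to $\{0,1\}^c$. Then

$$\prod_c\psi_c(y_c)=\tilde P(y)\qquad\text{for all }y\in\{0,1\}^V.$$

To see this, use (2). A legal $y$ satisfies every edge of $\bar G$, and each score enters the product once. An illegal $y$ violates an edge of $G^*$. That edge belongs to $\bar G$ and lies within some clique $c$, so $\psi_c(y_c)=0$.

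Let $T_{c\to d}$ be the component containing $c$ when the tree edge $cd$ is removed. We claim that $m_{c\to d}(z)$ is the sum of $\prod_{a\in T_{c\to d}}\psi_a$ over all assignments to the labels of $T_{c\to d}$ that extend $z$.

Use induction on the size of this component, and group the assignments by their restriction $x$ to $c$. Only $x\in S_c$ contributes. By property 2, different branches $T_{b\to c}$ share no label outside $c$, and each meets $c$ exactly in $b\cap c$. For fixed $x$, the sum therefore factors over the branches with $b\neq d$. By induction the factors are the incoming messages, which gives (3) and proves the claim.

The same factorization over all branches at $c$ gives $\beta_c(x)=\sum_{y:\,y_c=x}\tilde P(y)$. Summing these values yields $Z$ and the marginals. ∎

*Remark.* Neither proof uses the uniqueness of $\bar G$. For completeness, here is why it holds, so that $\Omega_G$ depends only on $G$. Let $\hat G$ contain every hierarchy or exclusion edge between distinct labels that all states of $G$ satisfy. Given $v$, consistency provides a state in which $v$ is active. Switching off everything except $v$ and its ancestors leaves a state. Hence every parent of $v$ in $\hat G$ is an ancestor of $v$ in $G$, and the hierarchy of $\hat G$ is acyclic. Every graph between $G$ and $\hat G$ is thus a HEX graph with state set $S_G$, and no other edge can be added. Therefore $\bar G=\hat G$.
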